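\documentclass[a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\tf}{\widetilde{f}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\Rad}{\mathfrak{R}_{\mathcal S}}
\newcommand{\SDP}[1]{\mathrm{SDP}^{(#1)}}
\newcommand{\Enc}{\operatorname{Enc}}
\newcommand{\pathn}[1]{\|#1\|_{\mathrm{path}}}

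\title{Dimension Dependence in the Generalization of\\ Semidefinite Robustness Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex relaxation can certify that a neural network is robust on its training set. This says something about test data only if the certificate generalizes. Yin, Ramchandran and Bartlett showed that one semidefinite certificate, which subtracts the same number from every margin, generalizes with no polynomial dependence on the dimension $d$ under $\ell_1$ constraints on the weights. We show that the standard semidefinite relaxations, which are solved separately at each input, behave differently. We consider $\ell_\infty$ attacks on one-hidden-layer ReLU networks with constant $\ell_1$ path norm and constant margin, where $O(\log d)$ samples suffice without an adversary. For the first-order relaxation of Raghunathan, Steinhardt and Liang, a network can be certified on $\exp((\log d)^{\Omega(1)})$ training points and still have an adversarial example at almost every test point. For the second-order relaxation, the same happens with $d^{1-\eta}$ training points, for any $\eta>0$ and a margin depending on $\eta$. This is nearly optimal, since $O(d\log d)$ samples suffice for every certificate. Each lower bound also holds for every tighter surrogate loss. The proofs construct probabilistically checkable proofs for table lookup whose soundness the relaxation itself can establish.
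\end{abstract}

\section{Introduction}\label{sec:intro}

Networks trained against adversarial perturbations are often far more robust on their training data than on test data~\cite{madry}. A \emph{certificate} is a lower bound on the worst-case margin of a network at a given input, usually computed by a convex relaxation. It rules out every attack at that input. To pass from a certified training set to robustness on new inputs, one needs a generalization bound for the certificate.

Yin, Ramchandran and Bartlett~\cite{yin} proposed a route to such bounds for $\ell_\infty$ attacks: constrain the $\ell_1$ norm of the weights, replace the adversarial loss by a semidefinite surrogate, and bound the Rademacher complexity of the surrogate. They pointed out that a useful surrogate has to be tight. The one they analyzed, due to~\cite{rsl1}, is a global Lipschitz bound, and for it the attack adds no dimension dependence. Much tighter certificates come from solving a semidefinite program (SDP) at each input~\cite{rsl2}. That program is the first level of the Lasserre hierarchy~\cite{lasserre}, whose second level has also been applied to ReLU networks~\cite{chen,azuma}. Does an $\ell_1$ constraint make these certificates generalize as well?

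We prove that it does not. A lower bound for the exact adversarial loss would not settle the question. A polynomial-time relaxation may fail to certify the networks behind such a bound, and so it may screen them out. We need networks that overfit and whose robustness on the training set has a proof of degree two or four.

\subsection{Our Contributions}
We work with one-hidden-layer ReLU networks of $\ell_1$ path norm at most $W$, inputs in $[-1,1]^d$, attack radius $\epsilon$ and margin $\gamma$.
\begin{itemize}
\item For the first-order SDP of~\cite{rsl2}, certified training data do not guarantee robust generalization until the sample has size $\exp((\log d)^c)$. This holds with $\gamma=c\epsilon W$, where $c>0$ is an absolute constant. It excludes every bound that is polylogarithmic in the dimension and the width, whatever its dependence on the norm and the margin.
\item For the second-order SDP, $d^{1-\eta}/2$ samples are needed when $\gamma=2^{-O(1/\eta)}\epsilon W$. Up to a factor $d^\eta\log d$, this polynomial-time certificate needs as much data as exact verification.
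\end{itemize}
Table~\ref{tab} summarizes the results. They concern what a certificate and a norm bound can guarantee for all networks in the class. They do not say that every training algorithm finds a network that overfits.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Certificate & Sample complexity & Source\\
\midrule
Global Lipschitz SDP~\cite{rsl1} & $O(\log d)$ & argument of~\cite{yin}\\
First-order SDP~\cite{rsl2} & at least $\exp((\log d)^{\Omega(1)})$ & Theorem~\ref{thm:one}\\
Second-order SDP & $\Omega(d^{1-\eta})$ & Theorem~\ref{thm:two}\\
Every certificate & $O(d\log d)$ & covering, Proposition~\ref{prop:upper}\\
\bottomrule
\end{tabular}
\caption{Sample complexity for fixed $\epsilon$ and $W$ and a sufficiently small fixed margin.}
\label{tab}
\end{table}

\subsection{Notation}
We write $[N]=\{1,\ldots,N\}$ and $\rho(t)=\max\{t,0\}$. The letters $c$ and $C$ and the notation $O(\cdot)$ refer to absolute positive constants unless a dependence is indicated. An element of a finite set is drawn uniformly unless stated otherwise. A \emph{signed permutation} is a matrix with exactly one nonzero entry, equal to $\pm1$, in each row and column.

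\subsection{Organization}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:setup} defines the certificates and their sample complexity. Sections~\ref{sec:one} and~\ref{sec:two} give the two main results, and Section~\ref{sec:conc} concludes. All proofs are in the appendices.

\section{Related Work}\label{sec:related}
The closest work is~\cite{yin}, and we compare with it first.
\begin{itemize}
\item Its surrogate bound (Theorem~8 there) uses the fact that the SDP value does not depend on the input. It is stated with spectral and entrywise norms, and our results do not contradict it. The quantity that its proof charges to the attack is the path norm used here.
\item Its lower bound for neural networks is inherited from linear classifiers of bounded $\ell_2$ norm. The dimension dependence in that argument disappears under an $\ell_1$ constraint. Ours persists, and it appears in the actual gap between training and test error.
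\end{itemize}

\paragraph*{Adversarially robust generalization}
Khim and Loh~\cite{khim} bound a different surrogate, the tree transform. For the exact loss, the bounds in~\cite{awasthi,mustafa,xiao1} grow polynomially with the dimension or the width, and Awasthi, Frank and Mohri~\cite{awasthi} ask for dimension-independent ones. The bound of~\cite{xiao2} has only logarithmic explicit dependence, but it involves the Euclidean norm of the perturbed inputs, which is at least $\epsilon\sqrt d$ here. Montasser, Hanneke and Srebro~\cite{mhs} construct abstract classes of small VC dimension whose robust losses do not converge uniformly. Improper learners can avoid this obstacle~\cite{mhs,montasser}.

\paragraph*{Certified training}
Tighter relaxations often give worse results in training. Jovanovi\'c et al.~\cite{paradox} trace this to optimization. We study a statistical cost of tightness, in the worst case.

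\paragraph*{Proof systems}
Probabilistically checkable proofs that are sound against a relaxation were studied in~\cite{krr,cms}, and sum-of-squares proofs of Fourier-analytic soundness appear in~\cite{barak}. Our first construction uses interpolation on lines~\cite{bf}, in the reversible form of Cook and Mertz~\cite{cm}, and expander codes~\cite{ss}. It also uses tensor powers, one group of constraints at a time, as in gap amplification for quantum Hamiltonians~\cite{aalv,bmvz}. Our second construction uses Hadamard encodings~\cite{almss}, computation on encoded data~\cite{gs,spielman}, and codes that respect multiplication~\cite{meir,rubinstein}. The main steps that we add are the soundness proofs in Lemmas~\ref{lem:amplify} and~\ref{lem:sound}.

\section{Problem Setup}\label{sec:setup}
Inputs lie in $[-1,1]^d$, labels lie in $\{\pm1\}$, and $0<\epsilon\le1$. A network and its path norm are
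\[
f(\vx)=a_0+\sum_{j}a_j\,\rho(\langle\vw_j,\vx\rangle+b_j),\qquad
\pathn{f}=|a_0|+\sum_j|a_j|\,(\|\vw_j\|_1+|b_j|).
\]
Let $\F_W$ be the set of networks of any width with $\pathn f\le W$. For a sample $\mathcal S$ of size $n$, write $\Rad(\mathcal H)=\frac1n\EE_{\sigma}\sup_{h\in\mathcal H}\sum_i\sigma_ih(\vx_i,y_i)$, where the $\sigma_i$ are independent random signs. It is classical that $\Rad(\F_W)\le CW\sqrt{\log(2d)/n}$~\cite{bm}.

The robust margin is $\tf(\vx,y)=\min_{\|\vx'-\vx\|_\infty\le\epsilon}yf(\vx')$. A \emph{certificate} $\C$ assigns to the weights of $f$ and to $(\vx,y)$ a number $\C_f(\vx,y)\le\tf(\vx,y)$. The robust margin is itself a certificate. The surrogate loss of $\C$ is $\phi_\gamma(\C_f(\vx,y))$, where $\phi_\gamma(t)=\min\{1,\rho(1-t/\gamma)\}$ is the ramp loss.

To define the semidefinite certificates, introduce variables $x_i'$ for the perturbed input and $z_j$ for the hidden units. Put $s_j=\langle\vw_j,\vx'\rangle+b_j$. A \emph{level-$k$ functional} at $\vx$ is a linear functional $\pE$ on polynomials of degree at most $2k$ such that $\pE1=1$ and
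\begin{equation}\label{eq:lasserre}
\pE[z_j(z_j-s_j)q]=0,\qquad
\pE[hq^2]\ge0\quad\text{for }h\in\{1,\ \epsilon^2-(x_i'-x_i)^2,\ z_j,\ z_j-s_j\},
\end{equation}
for all $i,j$ and all polynomials $q$ that respect the degree bound. Set
\[
\SDP k_f(\vx,y)=\inf_{\pE}\ \pE\Big[y\Big(a_0+\sum_ja_jz_j\Big)\Big].
\]
For fixed $k$ this is an SDP of polynomial size, and $\SDP1_f\le\SDP2_f\le\cdots\le\tf$. The case $k=1$ is the program in Section~3.1 of~\cite{rsl2}.

\begin{definition}
The \emph{sample complexity} $n_\C(d,\gamma)$ is the least $n$ with the following property. For every distribution, with probability at least $1/2$ over $n$ i.i.d.\ examples, every $f\in\F_W$ with $\C_f\ge\gamma$ on all the examples has adversarial error $\PP\{\tf(\vx,y)\le0\}<1/2$.
\end{definition}

Two upper bounds frame our results. Both follow from known methods, the first from~\cite{yin} and the second from covering (compare~\cite{mustafa}).

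\begin{prop}\label{prop:upper}
Let $0<\gamma\le W$.
\begin{enumerate}
\item[(a)] The global Lipschitz certificate of~\cite{rsl1} has $n_\C(d,\gamma)\le C(W/\gamma)^2\log(2d)$.
\item[(b)] Every certificate has $n_\C(d,\gamma)\le C(W/\gamma)^4\log(2W/\gamma)\,d\log(2d)$.
\end{enumerate}
\end{prop}

Our lower bounds use a strong form of shattering, which asks for certificates on one side and real attacks on the other.

\begin{definition}
A certificate $\C$ \emph{$\gamma$-shatters} $\vx_1,\ldots,\vx_N$ if for every $S\subseteq[N]$ some $f\in\F_W$ satisfies
\[
\C_f(\vx_i,1)\ge\gamma\ \ (i\in S),\qquad
\tf(\vx_i,1)\le-\gamma\ \ (i\notin S),\qquad
f(\vx_i)\ge\gamma\ \ (i\in[N]).
\]
\end{definition}
This property passes from $\C$ to every certificate $\C'\ge\C$.

\begin{lemma}\label{lem:shatter}
Suppose that $\C$ $\gamma$-shatters $N$ points.
\begin{enumerate}
\item[(a)] There is a distribution such that, for every sample of size $n$ from it, some $f\in\F_W$ has $\C_f\ge\gamma$ on the sample, natural test error $0$, and adversarial test error at least $1-n/N$. In particular, $n_\C(d,\gamma)>N/2$.
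\item[(b)] For every $n$, some sample of size $n$ has $\Rad(\{\phi_\gamma\circ\C_f:f\in\F_W\})\ge\frac14\min\{1,\sqrt{N/n}\}$.
\end{enumerate}
\end{lemma}
Proposition~\ref{prop:upper} and Lemma~\ref{lem:shatter} are proved in Appendix~\ref{app:basic}.

\section{The First-Order Relaxation}\label{sec:one}

\begin{theorem}[\textbf{Main Result 1}]\label{thm:one}
There are absolute constants $c>0$ and $d_0$ such that the following holds for all $d\ge d_0$, $0<\epsilon\le1$ and $W>0$. With $\gamma=c\epsilon W$, the certificate $\SDP1$ $\gamma$-shatters at least $\exp((\log d)^c)$ points of $[-1,1]^d$. The networks have at most $d$ hidden units, each with at most three inputs.
\end{theorem}

The proof is in Appendix~\ref{app:one}. By Lemma~\ref{lem:shatter}, no surrogate at least as tight as $\SDP1$ obeys a generalization bound of the form $\Phi(W,\gamma,\epsilon)\,(\log d)^{A}/n^{\alpha}$, for any function $\Phi$ and constants $A,\alpha>0$. This includes $\SDP1$ strengthened by valid cuts or by branching.

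In the construction, an input encodes an index $b$, and the weights encode the set $S$. The input also has many zero coordinates, on which the adversary can write a proof that $b\notin S$. The network averages tests that compare two bits of this proof, and each test is switched on by one coordinate of the input. The tests form a signed graph that is balanced when $b\notin S$. When $b\in S$, we need a constant gap for all vector solutions. We first build a graph that stays unbalanced when a constant fraction of the controlling coordinates are ignored. We then take a tensor power in which all factors use the same controlling coordinate. This turns tolerance of erasures into a constant gap without increasing the norm.

\section{The Second-Order Relaxation}\label{sec:two}

One more level of the hierarchy gives an almost linear lower bound.

\begin{theorem}[\textbf{Main Result 2}]\label{thm:two}
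There is an absolute constant $C$ such that the following holds for all $\eta\in(0,1)$, $d\ge d_0(\eta)$, $0<\epsilon\le1$ and $W>0$. With $\gamma=2^{-C/\eta}\epsilon W$, the certificate $\SDP2$ $\gamma$-shatters at least $d^{1-\eta}$ points of $[-1,1]^d$. The networks have at most $d$ hidden units, each with at most seven inputs.
\end{theorem}

The proof is in Appendix~\ref{app:two}. Together with Lemma~\ref{lem:shatter} and Proposition~\ref{prop:upper}, it determines the exponent of the dimension up to $\eta$.

\begin{cor}
Let $\C$ be any certificate with $\C\ge\SDP2$. For $\gamma$ and $d$ as in Theorem~\ref{thm:two},
\[
\tfrac12\,d^{1-\eta}\ <\ n_\C(d,\gamma)\ \le\ C(\eta,\epsilon)\,d\log d .
\]
\end{cor}

The corollary covers all higher levels of the hierarchy and the exact adversarial loss. For linear classifiers, an $\ell_1$ constraint removes the dimension dependence caused by the attack~\cite{yin}. With one hidden layer, the path norm no longer does so.

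Here the adversary's proof is the history of a computation with $O(\log d)$ steps on an encoding of $S$. One label holds the symbols of many steps at the same position, so a single test checks all these steps at once. Each label is written in the Hadamard code. At degree four, the squared Fourier coefficients of two such tables give a nonnegative joint law for their labels. The difficulty is that an induction over the steps would lose a constant factor at each step. We avoid the induction by comparing the times of the first error at a constant number of random positions.

\section{Conclusions}\label{sec:conc}
Under a bound on the $\ell_1$ path norm, the logarithmic sample complexity of the global Lipschitz SDP does not extend to the standard input-dependent SDPs. It fails at the first level of the hierarchy, and the second level is almost as costly as exact verification.

Two questions remain open. For the first level we do not know whether the sample complexity is polynomial in $d$; our bounds are $\exp((\log d)^{\Omega(1)})$ and $O(d\log d)$. Our networks are also worst-case constructions. Better guarantees may hold for the networks that a particular training algorithm produces, but they must use more than the path norm and the certified margins.

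\appendix

\section{Proofs for Section~\ref{sec:setup}}\label{app:basic}

\subsection{Proof of Proposition~\ref{prop:upper}}
(a) This certificate has the form $yf(\vx)-\epsilon G(f)$, where $0\le G(f)\le\pathn f$ by~\cite[Appendix~C.3]{yin}. Its Rademacher complexity is therefore at most $\Rad(\F_W)+\epsilon W/\sqrt n$. The usual margin bound~\cite{bm} gives the claim.

(b) By scaling, take $W=1$. Write $f(\vx)=\EE[\sigma\rho(\langle\vw,(\vx,1)\rangle)]$ for a random pair with $\sigma\in\{0,\pm1\}$ and $\|\vw\|_1=1$. Replace $\vw$ by the average of $k$ independent signed basis vectors with mean $\vw$. On $[-2,2]^d$ this changes the expectation by at most $2/\sqrt k$. Let $g$ be the average of $m$ independent copies of the resulting unit.

Both $f$ and $g$ are $1$-Lipschitz in $\ell_\infty$. Apply Hoeffding's inequality on a $\gamma/16$-net of $[-2,2]^d$. For some $k=O(\gamma^{-2})$ and $m=O(d\gamma^{-2}\log(2/\gamma))$, there is an outcome with $|f-g|<\gamma/2$ on that cube. There are at most $(3(2d+2)^k)^m$ possible functions $g$.

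If $\C_f\ge\gamma$ on the sample and $\PP\{\tf\le0\}\ge1/2$, then $\widetilde g>\gamma/2$ on the sample and $\PP\{\widetilde g>\gamma/2\}\le1/2$. For a fixed $g$ this has probability at most $2^{-n}$. A union bound completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:shatter}}
For (a), use the uniform distribution on the pairs $(\vx_i,1)$ and let $S$ be the set of sampled indices. For (b), the losses take every pattern in $\{0,1\}^N$. If $n\le N$, a sample of distinct points has complexity $1/2$. Otherwise repeat each point at least $\lfloor n/N\rfloor$ times. Khintchine's inequality then gives complexity at least $\frac N{2n}\sqrt{\lfloor n/N\rfloor/2}\ge\frac14\sqrt{N/n}$.\qed

\subsection{A bound for one unit}
A level-$k$ functional defines a semi-inner product $\pE[qq']$ on polynomials of degree at most $k$. We write $\|q\|=(\pE q^2)^{1/2}$. For a hidden unit $z$ with pre-activation $s$, the equality in~\eqref{eq:lasserre} gives $\|2z-s\|=\|s\|$. By Cauchy--Schwarz,
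\begin{equation}\label{eq:unit}
\pE z\le\tfrac12\big(\pE s+\|s\|\big).
\end{equation}
In particular, a pair of units $\rho(s)+\rho(-s)$ has relaxed value at most $\|s\|$.

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}
Let $k$ be large. The points are indexed by $b\in\{0,1\}^k$, and $S\subseteq\{0,1\}^k$ is arbitrary. Put $\sigma_b=-1$ for $b\in S$ and $\sigma_b=1$ otherwise. In this appendix an \emph{involution} is a signed permutation $U$ with $U^2=I$. Such a matrix is symmetric.

\subsection{Table lookup by a short product}

\begin{lemma}\label{lem:program}
There is a set $\Omega$ of size at most $(2k)^{k+1}$ with the following property. For every $S$ there are involutions $U_1,\ldots,U_T$ of $\R^\Omega$ and indices $i_t\in\{0,\ldots,k\}$, with $T=O(k^2)$, such that for all $b$, setting $b_0=1$,
\[
U_T^{b_{i_T}}\cdots U_1^{b_{i_1}}=\sigma_bI .
\]
\end{lemma}

\begin{proof}
We interpolate on a line, as in~\cite{bf,cm}. Let $\FF$ be a field of characteristic two with $k<|\FF|\le2k$. Let $\Omega=\FF^{k+1}$ and $\bar b=(1,b)\in\Omega$. The polynomial
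\[
P(r)=\sum_{b'\in S}\prod_{i=1}^k\big(r_i+(1+b_i')r_0\big)
\]
is homogeneous of degree $k$, and $P(\bar b)$ is the indicator of $b\in S$. The coefficient of $\lambda^k$ in $P(r+\lambda\bar b)$ is $P(\bar b)$. Fix distinct $\lambda_0,\ldots,\lambda_k\in\FF$ and put $\kappa_j=\prod_{i\ne j}(\lambda_j-\lambda_i)^{-1}$. Lagrange interpolation gives $\sum_j\kappa_jP(r+\lambda_j\bar b)=P(\bar b)$ for all $r$.

Let $\psi:\FF\to\{\pm1\}$ be an additive character with $\psi(1)=-1$. Let $D_j$ be the diagonal matrix with entries $\psi(\kappa_jP(r))$, and let $L_v$ be translation by $v\in\Omega$. These are involutions, and
\[
\prod_{j=0}^kL_{\lambda_j\bar b}\,D_j\,L_{\lambda_j\bar b}=\psi(P(\bar b))I=\sigma_bI .
\]
Finally, $L_{\lambda\bar b}=\prod_{i=0}^kL_{\lambda e_i}^{b_i}$, where the $e_i$ are the standard basis vectors of $\Omega$.
\end{proof}

\subsection{Tolerating erasures}
We use expander codes~\cite{ss} in the following form. There are absolute constants $D$ and $\eta_0\in(0,1)$, a linear encoding $b\mapsto(c_1,\ldots,c_l)\in\FF_2^l$ with $l=O(k)$ and $c_i=b_i$ for $i\le k$, and a family of parity checks that all codewords satisfy. Each check has at most $D$ positions, and each position lies in at most $D$ checks. Moreover:
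\begin{quote}
$(*)$ If $Z\subseteq[l]$ and $|Z|\le\eta_0l$, then at least half of the elements of $Z$ lie in a check that contains no other element of $Z$.
\end{quote}
To obtain this, take a $(D/2,D)$-biregular bipartite graph with $l\ge2k$ left vertices in which every such $Z$ has at least $\frac34\cdot\frac D2|Z|$ neighbors. The right vertices are the checks, so the code has dimension at least $k$. At least $\frac12\cdot\frac D2|Z|$ checks are joined to $Z$ by exactly one edge, which gives $(*)$. We set $c_0=1$.

\begin{lemma}\label{lem:graph}
There is a loopless multigraph with $k^{O(1)}$ vertices and edges and two terminals $\mathsf s\ne\mathsf t$ with the following properties. Each edge $e$ has a color $j(e)\in\{0,\ldots,l\}$ and an involution $U_e$ of $\R^\Omega$. Only the involutions depend on $S$. Write $U_e(b)=U_e^{c_{j(e)}}$.
\begin{enumerate}
\item[(a)] For each $b$ there are signed permutations $O_w$ at the vertices with $O_{\mathsf s}=I$, $O_{\mathsf t}=\sigma_bI$, and $O_{w'}=U_e(b)O_w$ for every edge $e=\{w,w'\}$.
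\item[(b)] If $Z\subseteq[l]$ and $|Z|\le\eta_0l$, the terminals stay connected when all edges with colors in $Z$ are deleted.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an involution $U$. For $j\in[l]$ we define two-terminal graphs $G_i(j)$. The graph $G_0(j)$ is one edge with color $j$ and matrix $U$. The graph $G_{i+1}(j)$ is the parallel composition of $G_i(j)$ and one branch for each check containing $j$. The branch is a series composition of an edge with color $0$ and matrix $I$ and of copies of $G_i(j')$, one for each other position $j'$ of the check. Thus $G_i(j)$ has at most $(D^2+1)^i$ edges.

The bits of a codeword in a check sum to zero. By induction, the vertices of $G_i(j)$ can therefore be assigned powers of $U$ that satisfy the edge relation in (a) and equal $I$ and $U^{c_j}$ at the two terminals.

Let $Z_i$ be the set of $j$ for which deleting the colors in $Z$ separates the terminals of $G_i(j)$. Then $Z_0=Z$ and $Z_{i+1}\subseteq Z_i$. By $(*)$, $|Z_{i+1}|\le|Z_i|/2$. So $Z_h$ is empty for $h=\lceil\log_2l\rceil+1$.

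Now compose one graph for each factor of Lemma~\ref{lem:program} in series. If $i_t=0$, use one edge with color $0$ and matrix $U_t$. Otherwise use $G_h(i_t)$ with $U=U_t$.
\end{proof}

\subsection{From erasures to a constant gap}
For families $v=(v_\omega)_{\omega\in\Theta}$ of vectors in a Hilbert space, write $\langle v,v'\rangle_\Theta=\EE_\omega\langle v_\omega,v'_\omega\rangle$.

\begin{lemma}\label{lem:amplify}
There is a set $\Theta$ of size $2^{k^{O(1)}}$ with the following property. For every $S$ there is a random triple $(j,\Pi^0,\Pi^1)$ taking $2^{k^{O(1)}}$ values, where $j$ is uniform on $[l]$ and $\Pi^0,\Pi^1$ are signed permutations of $\R^\Theta$, such that:
\begin{enumerate}
\item[(a)] If $b\notin S$, some $g\in\{\pm1\}^\Theta$ satisfies $\Pi^{c_j}g=g$ for every outcome.
\item[(b)] If $b\in S$ and $\|v_\omega\|\le1$ for all $\omega$, then $\EE\langle v,\Pi^{c_j}v\rangle_\Theta\le e^{-\eta_0/2}$.
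\end{enumerate}
\end{lemma}

\begin{proof}
Add to the graph of Lemma~\ref{lem:graph} a \emph{closing edge} $\{\mathsf s,\mathsf t\}$ with color $0$ and matrix $I$. Let $Y$ and $E$ be the vertex and edge sets. Put
\[
L=\lceil4l/\eta_0\rceil,\qquad M=\max\{L,|Y|,|E|\},\qquad R=72M^6,\qquad\Theta=(Y\times\Omega)^R.
\]
A vector in $\R^{Y\times\Omega}$ has one block for each vertex. For an edge $e$, let $V_e$ exchange the blocks at its two ends, multiply both by $U_e(b)$, and fix the other blocks. This is an involution.

Given $j$, draw an edge $e$ and a fair coin. Return $V_e$ if the coin shows heads and $j(e)\in\{0,j\}$, and return $I$ otherwise. The result depends on $b$ only through $c_j$. Let $\Pi^\beta$ be the tensor product of $R$ independent such draws, all with the same $j$ and with $\beta$ in place of $c_j$. Then
\[
A:=\EE\,\Pi^{c_j}=\EE_j\,P_j^{\otimes R},\qquad
P_j=I-\frac1{2|E|}\sum_{e:\,j(e)\in\{0,j\}}(I-V_e),\qquad 0\preceq P_j\preceq I .
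\]
If $b\notin S$, every $V_e$ fixes the sign vector with blocks $O_w\mathbf 1$. Its $R$-th tensor power proves (a).

Let $b\in S$. Call a word $j_1,\ldots,j_L$ \emph{good} if it misses at most $\eta_0l$ elements of $[l]$. A random word fails to be good with probability at most $2^le^{-\eta_0L}$. Fix a good word and put $B=P_{j_L}\cdots P_{j_1}$. Call an edge \emph{available} if its color is $0$ or occurs in the word. Let $Y'$ be the component of $\mathsf s$ in the graph of available edges. Then $B$ is a contraction, and it is block diagonal with respect to $Y'$ and $Y\setminus Y'$. We claim that its block on $Y'$ has norm at most $1-1/(72M^4)$.

Let $u$ be a Euclidean unit vector supported on $Y'\times\Omega$. Put $u^0=u$, $u^i=P_{j_i}u^{i-1}$ and $\theta=1-\|u^L\|^2$. Since $(I-P_j)^2\preceq I-P_j\preceq I-P_j^2$,
\[
\sum_i\|u^i-u^{i-1}\|^2\le\sum_i\langle u^{i-1},(I-P_{j_i})u^{i-1}\rangle\le\theta .
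\]
Hence $\|u^i-u\|\le\sqrt{M\theta}$ for all $i$. If $j(e)\in\{0,j_i\}$, the same display gives $\|u^{i-1}-V_eu^{i-1}\|^2\le4M\theta$. Every available edge therefore satisfies $\|u-V_eu\|\le\tau:=4\sqrt{M\theta}$.

So the vectors $O_w^{-1}u_w$ differ by at most $\tau$ across each available edge other than the closing edge. Lemma~\ref{lem:graph}(b) gives a path of such edges from $\mathsf s$ to $\mathsf t$. As $O_{\mathsf t}=-I$, we get $\|u_{\mathsf s}+u_{\mathsf t}\|\le(M-1)\tau$. The closing edge gives $\|u_{\mathsf s}-u_{\mathsf t}\|\le\tau$. Thus $\|u_{\mathsf s}\|\le M\tau/2$, and $\|u_w\|\le3M\tau/2$ for all $w\in Y'$. It follows that $1=\|u\|\le6M^2\sqrt\theta$, which proves the claim.

The matrix $B^{\otimes R}$ is block diagonal, with one block for each choice of the coordinates that lie over $Y'$. Let $m(\omega)$ be the number of these coordinates in $\omega$. Since $\|v_\omega\|\le1$ for every $\omega$,
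\[
\langle v,B^{\otimes R}v\rangle_\Theta\le\EE_\omega\Big(1-\frac1{72M^4}\Big)^{m(\omega)}\le\Big(1-\frac1{72M^5}\Big)^R\le e^{-L}.
\]
Averaging over all words gives $\langle v,A^Lv\rangle_\Theta\le2^le^{-\eta_0L}+e^{-L}\le e^{-\eta_0L/2}$. Finally, $A\succeq0$ and $\langle v,v\rangle_\Theta\le1$, so Jensen's inequality gives $\langle v,Av\rangle_\Theta^L\le\langle v,A^Lv\rangle_\Theta$.
\end{proof}

\subsection{The network}
The input has coordinates $\xi_j$ for $j\in[l]$ and $\delta_\omega$ for $\omega\in\Theta$. The point $\vx_b$ has $\xi_j=(-1)^{c_j}$ and $\delta=0$. Define the absolute constants
\[
\Delta=2-\sqrt{2+2e^{-\eta_0/2}}\in(0,1),\qquad\kappa=4/\Delta,\qquad K_0=64\kappa^2/\Delta .
\]
For a random triple and a uniform $\omega$, put $t^\beta=\delta_\omega+(\Pi^\beta\delta)_\omega$. Let
\[
H=\EE\Big[K_0\big(\rho(\xi_j)+\rho(-\xi_j)\big)+\sum_{\beta\in\{0,1\}}\sum_{\pm}\rho\Big(\pm t^\beta+\kappa\big((-1)^\beta\xi_j-1-\epsilon\big)\Big)\Big].
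\]
This is a network with $\pathn H=O(1)$ and $H(\vx_b)=K_0$. Write $\xi_j^*=(1+\epsilon)(-1)^{c_j}$. If $b\notin S$, the attack $\xi=\xi^*$, $\delta=\epsilon g$ gives $H\ge K_0(1+\epsilon)+2\epsilon$.

Now let $b\in S$ and take a level-$1$ functional at $\vx_b$. Write $(-1)^{c_j}\xi_j=1+\epsilon+q_j$ and $r_j=\|q_j\|$. The input constraint $\|q_j+\epsilon\|\le\epsilon$ gives $\pE q_j\le-r_j^2/(2\epsilon)$. Hence
\[
\|\xi_j\|^2\le(1+\epsilon)^2-r_j^2/\epsilon,\qquad\text{and so}\qquad\|\xi_j\|\le1+\epsilon-r_j^2/(4\epsilon).
\]
The right side of~\eqref{eq:unit} is $1$-Lipschitz in $s$. In bounding the four gated units we may therefore replace $\xi_j$ by $\xi_j^*$, at a cost of $4\kappa r_j$. The pair with $\beta=c_j$ then contributes at most $\|t^{c_j}\|$. The other pair has pre-activations $\pm t-\Gamma$ with $\Gamma=2\kappa(1+\epsilon)$ and $\|t\|\le2\epsilon$. By the parallelogram law, it contributes at most $\sqrt{\Gamma^2+\|t\|^2}-\Gamma\le\epsilon/\kappa$.

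Lemma~\ref{lem:amplify}(b), applied to $v_\omega=\delta_\omega/\epsilon$, gives $\EE\|t^{c_j}\|\le(\EE\|t^{c_j}\|^2)^{1/2}\le(2-\Delta)\epsilon$. Also $4\kappa r-K_0r^2/(4\epsilon)\le16\kappa^2\epsilon/K_0=\Delta\epsilon/4$ for all $r$. So the relaxed value of $H$ is at most $K_0(1+\epsilon)+(2-\Delta/2)\epsilon$.

Let $f_0=K_0(1+\epsilon)+(2-\Delta/4)\epsilon-H$. Its first-order certificate is at least $\Delta\epsilon/4$ for $b\in S$. Its robust margin is at most $-\Delta\epsilon/4$ for $b\notin S$. Its value at every $\vx_b$ is at least $\epsilon$. Since $\pathn{f_0}\le C$, the network $Wf_0/C$ has the required margins.

The dimension and the width are at most $2^{k^{C'}}$ for an absolute constant $C'$. Given $d$, take $k=\lfloor(\log_2d)^{1/C'}\rfloor$ and pad the $2^k$ points with zeros.\qed

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

\subsection{From affine tests to networks}
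A \emph{test system} has finitely many \emph{sites} and \emph{control bits}, and a distribution over finitely many tests. Each site $A$ has a finite $\FF_2$-vector space $\Lambda_A$ of \emph{labels}. A test names two sites $A,B$, possibly equal, a nonempty affine subspace $\mathcal E\subseteq\Lambda_A\times\Lambda_B$, and a control bit. It is \emph{active} when that bit is on. One control bit is always on, and it is used when no other is named.

A \emph{vector solution} consists of a unit vector $\mathbf u$ and vectors $\vv_A(\chi)$ for all sites $A$ and labels $\chi\in\Lambda_A$. We require that $p_A(\chi)=\langle\vv_A(\chi),\mathbf u\rangle$ and $p_{AB}(\chi,\chi')=\langle\vv_A(\chi),\vv_B(\chi')\rangle$ satisfy
\begin{equation}\label{eq:vector}
p_{AB}\ge0,\qquad\sum_{\chi'}p_{AB}(\chi,\chi')\le p_A(\chi),\qquad\sum_\chi p_A(\chi)\le1
\end{equation}
for all $A,B$. We extend $\vv_A$, $p_A$ and $p_{AB}$ additively to sets of labels. Note that $\|\vv_A(\mathcal X)\|^2\le p_A(\mathcal X)$. The \emph{rejection} of a test is $1-p_{AB}(\mathcal E)$ if the test is active, and $0$ otherwise.

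\begin{lemma}\label{lem:compile}
Consider a system with $J$ tests and at most $\lambda$ labels per site. There is a network $H$ with $\pathn H\le50$, dimension and width $O(J\lambda^4)$, and at most seven inputs per unit, with the following properties. Let $\vx$ consist of the control bits, written as $1$ for on and $-1$ for off, followed by zeros.
\begin{enumerate}
\item[(a)] $H(\vx)\ge6\epsilon$.
\item[(b)] If some labeling satisfies all active tests, then $\widetilde H(\vx,1)\le0$.
\item[(c)] If every vector solution has mean rejection at least $\theta$, then $\SDP2_H(\vx,1)\ge c\epsilon\theta^4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a basis of each $\Lambda_A$. For $a\in\Lambda_A$, introduce an input coordinate and write its perturbed value as $\epsilon g_A(a)$. Draw a test. Then draw a uniform equation $\langle h,\chi\rangle+\langle h',\chi'\rangle=\sigma$ among those that hold on $\mathcal E$, and uniform $a\in\Lambda_A$ and $a'\in\Lambda_B$. These choices define a \emph{clause}
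\[
(y_1,y_2,y_3,y_4)=\big((-1)^\sigma g_A(a),\ g_A(a+h),\ g_B(a'),\ g_B(a'+h')\big).
\]
Give each clause two further coordinates $\epsilon y_5$ and $\epsilon y_6$. Let $\xi$ be the coordinate of its control bit, and put
\[
t=y_1+y_2+y_3+y_4-2y_5-2y_6,\qquad\Gamma=4(\xi-1+\epsilon)/\epsilon,
\]
\begin{equation}\label{eq:clause}
H=\epsilon\,\EE\Big[\rho(t+\Gamma)+\rho(-t+\Gamma)+\sum_{i=1}^6\big(1-\rho(y_i)-\rho(-y_i)\big)\Big].
\end{equation}
By homogeneity of $\rho$, this is a network of the stated size with path norm at most $32+18$. Part (a) is immediate.

For (b), lower every control coordinate by $\epsilon$, and put $g_A(a)=(-1)^{\langle a,\chi_A\rangle}$ for the satisfying labels $\chi_A$. An active clause has $\Gamma=0$ and $y_1y_2y_3y_4=1$. Its four entries sum to $0$ or $\pm4$, so suitable signs $y_5,y_6$ give $t=0$. An inactive clause has $\Gamma\le-8\le-|t|$ for any signs $y_5,y_6$. Thus $H=0$.

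For (c), take a level-$2$ functional. Let $\widehat g_A(\chi)=\EE_ag_A(a)(-1)^{\langle a,\chi\rangle}$. Regard the polynomials $\mathbf u=1$ and $\vv_A(\chi)=\widehat g_A(\chi)^2$ as vectors. They satisfy~\eqref{eq:vector}: the product $\vv_A(\chi)\vv_B(\chi')$ is a square, and Parseval's identity gives $1-\sum_{\chi'}\vv_B(\chi')=\EE_a(1-g_B(a)^2)$, an average of input constraints. Expand the indicator of $\mathcal E$ in characters and use $\sum_\chi\widehat g(\chi)^2(-1)^{\langle h,\chi\rangle}=\EE_ag(a)g(a+h)$. This gives
\begin{equation}\label{eq:fourier}
p_{AB}(\mathcal E)=\EE\ \pE[y_1y_2y_3y_4],
\end{equation}
where the average is over the clauses of the test.

Let $P$ be the relaxed value of the bracket in~\eqref{eq:clause} for one clause. Each of its eight terms has nonnegative relaxed value, by~\eqref{eq:lasserre} and~\eqref{eq:unit}. We claim that an active clause satisfies
\begin{equation}\label{eq:gadget}
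1-\pE[y_1y_2y_3y_4]\le CP^{1/4}.
\end{equation}
Here $\Gamma=4(1+y_0)$ with $y_0=(\xi-1)/\epsilon$. The input constraints give $\|y_iq\|\le\|q\|$ for affine $q$ and $0\le i\le6$. So every monomial of degree at most four in these variables has $|\pE|\le1$, and $\pE\Gamma\ge0$. For $1\le i\le6$, \eqref{eq:unit} gives $1-\|y_i\|\le P$. Therefore
\[
\|1-y_i^2\|^2\le\pE(1-y_i^2)\le2P .
\]

Next let $z$ be the unit with pre-activation $s=t+\Gamma$, let $z'$ be the unit for $-t+\Gamma$, and put $w=z-s$. Then $\pE z\le P$ and $\pE w\le\pE z+\pE z'-2\pE\Gamma\le P$. Since $\pE$ vanishes on multiples of $zw$, we have $\pE s^2=\pE z^2+\pE w^2$ and $\pE s^4=\pE z^4+\pE w^4$. In particular $\pE z^3$ and $\pE w^3$ are $O(1)$. The form $\pE[zqq']$ is positive semidefinite on affine polynomials, so $(\pE z^2)^2\le\pE z\cdot\pE z^3=O(P)$. The same holds for $w$. Hence $\|t+\Gamma\|=O(P^{1/4})$. By symmetry $\|-t+\Gamma\|=O(P^{1/4})$, and so $\|t\|=O(P^{1/4})$.

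Put $\psi(u)=16u^2-u^4$. On $\{\pm1\}^6$ we have $24(1-y_1y_2y_3y_4)=\psi(y_1+\cdots+y_4)-\psi(2y_5+2y_6)$, and the right side is divisible by $t$. Thus there is a fixed polynomial identity
\[
1-y_1y_2y_3y_4=tQ_0+\sum_{i=1}^6(1-y_i^2)Q_i,\qquad\deg Q_0\le3,\quad\deg Q_i\le2 .
\]
For a cubic monomial, $|\pE[ty_iy_jy_k]|\le\|ty_i\|\,\|y_jy_k\|\le\|t\|$. Cauchy--Schwarz bounds the other terms in the same way. So the left side of~\eqref{eq:gadget} is $O(P^{1/4}+P^{1/2})$. It is also at most $2$, which proves~\eqref{eq:gadget}.

By~\eqref{eq:fourier}, \eqref{eq:gadget} and Jensen's inequality, $\theta\le C(\EE P)^{1/4}$. The relaxed value of $H$ is $\epsilon\,\EE P$.
\end{proof}

A condition $\mathcal X$ on a single site $A$ is tested by $\mathcal E=\mathcal X\times\Lambda_A$. If its rejection is $\theta$, then $p_A(\mathcal X)\ge1-\theta$ and $p_A(\mathcal X^c)\le\theta$. The next lemma lets us move between sites.

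\begin{lemma}\label{lem:agree}
Suppose that an active test $\phi(\chi)=\phi'(\chi')$ between $A$ and $B$ has rejection $\theta$.
\begin{enumerate}
\item[(a)] For every set $\mathcal Z$ of values, $|p_A(\phi\in\mathcal Z)-p_B(\phi'\in\mathcal Z)|\le\theta$.
\item[(b)] For disjoint sets $\mathcal Z_t$, $\sum_t\|\vv_A(\phi\in\mathcal Z_t)-\vv_B(\phi'\in\mathcal Z_t)\|^2\le2\theta$.
\item[(c)] If $A=B$ and the test is $\chi=\chi'$, then $|p_{BB}(\mathcal R)-p_B(\{\chi:(\chi,\chi)\in\mathcal R\})|\le\theta$ for all $\mathcal R\subseteq\Lambda_B^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\mu(\mathcal Z)=p_{AB}(\phi=\phi'\in\mathcal Z)$. By~\eqref{eq:vector},
\[
\mu(\mathcal Z)\le p_A(\phi\in\mathcal Z)\le1-\mu(\mathcal Z^c)=\mu(\mathcal Z)+\theta,
\]
and likewise for $B$. This proves (a). With $\mathcal Z=\bigcup_t\mathcal Z_t$, the sum in (b) is at most $p_A(\phi\in\mathcal Z)+p_B(\phi'\in\mathcal Z)-2\mu(\mathcal Z)\le2\theta$. In (c), both numbers lie in $[\mu(\mathcal Z),\mu(\mathcal Z)+\theta]$ for $\mathcal Z=\{\chi:(\chi,\chi)\in\mathcal R\}$.
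\end{proof}

\subsection{Table lookup inside a code}
Let $T$ be large. Let $G=\ZZ_3^T\rtimes\ZZ_T$, where the generator $\varphi$ of $\ZZ_T$ acts on the basis $\alpha_1,\ldots,\alpha_T$ of $\ZZ_3^T$ by $\varphi\alpha_t\varphi^{-1}=\alpha_{t+1}$, cyclically.

\begin{lemma}\label{lem:expander}
There are an absolute constant $D$, a set $V$ of size $O(T^23^T)$ with a free action of $G$, and permutations $\tau_1,\ldots,\tau_D$ of $V$ that commute with this action, such that all vectors $(X_u)_{u\in V}$ in a Hilbert space satisfy
\begin{equation}\label{eq:mixing}
\EE_{u,i}\langle X_u,X_{\tau_iu}\rangle\le\|\EE_uX_u\|^2+\tfrac14\,\EE_u\|X_u\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
We use a zig-zag product~\cite{rvw}. Call a random walk \emph{mixing} if its transition matrix is within $1/12$ of the uniform one in operator norm. By the Alon--Roichman theorem~\cite{ar}, there are $g_1,\ldots,g_{n_0}\in G$, with $n_0=\Theta(T)$, whose Cayley walk is mixing. For an absolute constant $D_0$ and all large $n_0$, some $D_0$ permutations of $[n_0]$ define a mixing walk~\cite{friedman}.

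Let $V=G\times[n_0]$, with $G$ acting by left multiplication. Apply a random one of the $D_0$ permutations to the second coordinate, then the map $(g,i)\mapsto(gg_i,i)$, and then another random one of the permutations. This gives $D=D_0^2$ permutations of $V$. Replacing the first and last steps by uniform resampling changes the transition matrix by at most $2/12$. The resulting matrix is within $1/12$ of uniform. So the original one is within $1/4$ of uniform, which gives~\eqref{eq:mixing}.
\end{proof}

Let $E=V\times[D]$, where the edge $(u,i)$ joins $u$ to $\tau_iu$. The group $G$ acts freely on $E$. Each vertex $u$ has $2D$ \emph{ports}, occupied by the edges $(u,i)$ and $(\tau_i^{-1}u,i)$. Fix a power of two $q\ge16$ with $q^2\ge2D$. Let $\FF=\FF_{q^2}$, and let $\zeta\in\FF$ have order three. Let $\mathcal K_0\subseteq\FF^{2D}$ be a Reed--Solomon code of dimension $D+1$ and distance $D$.

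For $\pi\in\FF^E$, write $\pi(u)\in\FF^{2D}$ for the symbols at the ports of $u$. Define the Tanner code
\[
\mathcal K=\{\pi\in\FF^E:\pi(u)\in\mathcal K_0\text{ for all }u\}.
\]
It is invariant under $G$. Suppose that a nonzero codeword has $\pi(u)\ne0$ on a fraction $F$ of the vertices. Then~\eqref{eq:mixing} gives $F/2\le F^2+F/4$. So $F\ge1/4$, and the codeword is nonzero on at least $1/8$ of the edges.

Say that $\pi$ has \emph{type} $b\in\ZZ_3^T$ if $\pi(he)=\zeta^{\langle h,b\rangle}\pi(e)$ for all $h\in\ZZ_3^T$ and $e\in E$. The words of type $b$ form a space of dimension $D|V|/3^T$. For such words, membership in $\mathcal K$ imposes $D-1$ equations for each $\ZZ_3^T$-orbit of vertices. Hence there is a nonzero codeword $\pi^b$ of every type $b$.

For $c\in\ZZ_3$, define a linear map of $\mathcal K$ to itself by
\[
(L_c\pi)(e)=\sum_{j=0}^2\zeta^{-jc}\,\pi(\alpha_1^j\varphi e).
\]
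If $\pi$ has type $b$, then $L_c\pi$ equals $\pi\circ\varphi$ when $c=b_1$ and is zero otherwise. The word $\pi\circ\varphi$ has type $(b_2,\ldots,b_T,b_1)$. Therefore $L_{b_T}\cdots L_{b_1}$ fixes $\pi^b$ and annihilates $\pi^{b'}$ for every $b'\ne b$.

Fix an integer $K\ge1$. Our $N=3^{KT}$ points are indexed by $\vb=(b^1,\ldots,b^K)\in(\ZZ_3^T)^K$. Encode a set $S$ of indices by
\[
\Pi_0=\sum_{\vb\in S}\pi^{b^1}\otimes\cdots\otimes\pi^{b^K}\in\mathcal K^{\otimes K}\subseteq\FF^{E^K}.
\]
A \emph{line in direction $k$} is a copy of $E$ in $E^K$ obtained by fixing all coordinates but the $k$-th. Given $\vb$, obtain $\Pi_k$ from $\Pi_{k-1}$ by applying $L_{b^k_T}\cdots L_{b^k_1}$ on every line in direction $k$. Then
\begin{equation}\label{eq:final}
\Pi_K=0\ \text{ if }\vb\notin S,\qquad\PP_{\ve\in E^K}\{\Pi_K(\ve)\ne0\}\ge8^{-K}\ \text{ if }\vb\in S.
\end{equation}
On a given line in direction $k$, we write $\pi_0^*,\ldots,\pi_T^*\in\mathcal K$ for the successive words of this computation.

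\subsection{The test system}
A test has only one control bit, yet it must check all $T$ choices $b^k_t$ at once. For this we use multiplication codes, as in~\cite{meir,rubinstein}. Let $m=6DT$ and let $*$ denote the coordinatewise product. There are a linear map $\Enc:\FF^m\to\FF^{m'}$ and a subspace $\mathcal M\subseteq\FF^{m'}$, with $m'=O(m)$, such that:
\begin{itemize}
\item $\Enc(Y)$ begins with $Y$;
\item $\mathcal M$ contains all products $\Enc(Y)*\Enc(Y')$;
\item every nonzero element of $\mathcal M$ is nonzero in at least half of the positions.
\end{itemize}
Indeed, by~\cite{garcia}, for every $i\ge1$ there is a curve over $\FF_{q^2}$ of genus at most $q^i$ with at least $(q-1)q^i$ rational points. Take the least $i$ with $q^i\ge m$, and a rational point $P$. Evaluate the Riemann--Roch spaces of $2q^iP$ and $4q^iP$ at $m'=8q^i$ other rational points. The first code has dimension greater than $m$, so after reordering positions it has a systematic subcode of dimension $m$. The second code is $\mathcal M$, and its nonzero words have at most $4q^i$ zeros.

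A \emph{record} consists of the following data:
\[
\pi_t\in\mathcal K_0\ \ (0\le t\le T),\qquad\pi_{t,c}\in\mathcal K_0\ \ (t\in[T],\,c\in\ZZ_3),\qquad Z\in\mathcal M\text{ with }Z_1=\cdots=Z_m=0.
\]
Records form a vector space of size $2^{O(T)}$. For a record put $Y=(\pi_t-\pi_{t,c})_{t,c}\in\FF^m$. Let $\mu^k\in\{0,1\}^m$ indicate the blocks with $c=b^k_t$. The record is \emph{faithful} in stage $k$ if $\mu^k*Y=0$, that is, if $\pi_t=\pi_{t,b^k_t}$ for all $t\in[T]$.

\paragraph*{Control bits and sites}
For $k\in[K]$, $i\in[m']$ and $\beta\in\FF$, the control bit $(k,i,\beta)$ is on when $\Enc(\mu^k)_i=\beta$. For $0\le k\le K$ and $\ve\in E^K$ there is a site $(k,\ve)$ with labels in $\FF$. For each $k\in[K]$, each line in direction $k$, and each subset of $V$ of size at most $50$, there is a site whose label assigns a record to each vertex of the subset. We write $\pi_t(u)$, $Y(u)$ and so on for the parts of the record of $u$.

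\paragraph*{Tests}
Let $r=46$. In stage $k\in[K]$, draw a line in direction $k$ and independent vertices $u,u',u_1,\ldots,u_r$. Draw a port of $u$. Let $\bar u$ be the other end of its edge, and let $\ve$ be the point of the line given by that edge. Put $U=\{u_1,\ldots,u_r\}$ and $u^{(j)}=\alpha_1^j\varphi u$. On this line consider the sites
\[
A=U\cup\{u\},\qquad B=A\cup\{u'\},\qquad\bar B=A\cup\{\bar u\},\qquad Q=A\cup\{u^{(0)},u^{(1)},u^{(2)}\}.
\]
Stage $k$ has the following $O(1)$ families of tests.
\begin{enumerate}
\item \emph{Agreement.} Each of $B,\bar B,Q$ is tested against itself by $\chi=\chi'$. It is also tested against the site $U\cup\{w\}$ for equality of the common records, for each $w$ among $u,u',\bar u,u^{(j)}$ that appears in its definition.
\item \emph{Edge.} In the label of $\bar B$, for every $t$, $\pi_t(u)$ and $\pi_t(\bar u)$ give the same symbol to the chosen edge.
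\item \emph{Step.} In the label of $Q$, $\pi_{t,c}(u)=\sum_j\zeta^{-jc}\pi_{t-1}(u^{(j)})$ for all $t$ and $c$.
\item \emph{Selection.} For uniform $i$ and $\beta$, under the control bit $(k,i,\beta)$, the label of $A$ satisfies $Z(u)_i=\beta\Enc(Y(u))_i$.
\item \emph{Input and output.} In the label of $A$, the symbol of $\pi_0(u)$ at the chosen port equals the label of $(k-1,\ve)$. In a second family, the symbol of $\pi_T(u)$ equals the label of $(k,\ve)$.
\end{enumerate}
Two \emph{boundary} families check, for uniform $\ve\in E^K$, that $(0,\ve)$ has label $\Pi_0(\ve)$ and that $(K,\ve)$ has label $0$. The system picks one of its $O(K)$ families uniformly and then draws a test from it. The tests depend on $S$ and not on $\vb$. The control bits depend on $\vb$ and not on $S$.

\begin{lemma}\label{lem:sound}
If $\vb\notin S$, some labeling satisfies all active tests. If $\vb\in S$, every vector solution has mean rejection at least $2^{-O(K)}$.
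\end{lemma}

\begin{proof}
If $\vb\notin S$, label $(k,\ve)$ by $\Pi_k(\ve)$. Give $u$ the record with $\pi_t=\pi_t^*(u)$, $\pi_{t,c}=(L_c\pi^*_{t-1})(u)$ and $Z=\Enc(\mu^k)*\Enc(Y)$. All active tests hold, by~\eqref{eq:final}.

Let $\vb\in S$ and fix a vector solution. Let $\theta$ be the sum of the mean rejections of all the families. We may assume $\theta\le1$. Put
\[
\delta_k=\EE_{\ve}\ p_{(k,\ve)}\big(\text{label}\ne\Pi_k(\ve)\big).
\]
The boundary tests and~\eqref{eq:final} give $\delta_0\le\theta$ and $\delta_K\ge8^{-K}-\theta$. So the lemma follows once we prove
\begin{equation}\label{eq:stage}
\delta_k\le C\big(\delta_{k-1}+\sqrt\theta\big)
\end{equation}
with a constant that does not depend on $T$.

Fix $k$. For a record at a vertex $w$, let $\nu(w)$ be the first $t$ with $\pi_t(w)\ne\pi_t^*(w)$, or $\infty$ if there is none. Put $\nu(U)=\min_i\nu(u_i)$. With expectations over the random choices of stage $k$, define
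\begin{align*}
F&=\EE\,p_A\big(\min\{\nu(u),\nu(U)\}<\infty\big),\\
a&=\EE\,p_A\big(\nu(u)<\nu(U)\big),&
a'&=\EE\,p_A\big(\nu(u)\le\nu(U),\ \nu(u)<\infty\big),\\
g&=\EE\,p_B\big(\nu(u),\nu(u')<\nu(U)\big),&
\bar g&=\EE\,p_{\bar B}\big(\nu(u),\nu(\bar u)<\nu(U)\big).
\end{align*}
We use Lemma~\ref{lem:agree}(a) to move events between sites joined by an agreement test, at a cost of $\theta$ each time.

\emph{Exchangeability.} A site depends only on its set of vertices. So the $r+1$ values of $\nu$ at $A$ have an exchangeable joint law, of total mass at most one. If their minimum is finite, one of them attains it. The $r+2$ values at $B$ are also exchangeable. At most one pair of them is strictly below all the others. If such a pair exists, two values are finite, so one of the values on $A$ is finite. Hence
\begin{equation}\label{eq:exch}
F\le(r+1)a',\qquad g\le\frac{2(F+\theta)}{(r+1)(r+2)}.
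\end{equation}

\emph{An error has an earlier cause.} If the record of $u$ is not faithful, then $Z(u)-\Enc(\mu^k)*\Enc(Y(u))$ is a nonzero element of $\mathcal M$. It is therefore nonzero in at least half of the positions. By the selection tests, unfaithful records have mean mass at most $2|\FF|\theta$ at $A$. If $\nu(u)=0$, then $\pi_0(u)$ is wrong in at least half of the ports. By the input tests, this event has mean mass at most $2(\delta_{k-1}+\theta)$.

Now suppose that a label of $Q$ passes the step test, that the record of $u$ is faithful, and that $1\le\nu(u)<\infty$. Then $\nu(u^{(j)})<\nu(u)$ for some $j$. Each $u^{(j)}$ is uniform and independent of $U$, so
\begin{equation}\label{eq:cause}
a'\le3a+2\delta_{k-1}+O(\theta).
\end{equation}

\emph{An error is shared with many neighbors.} If $t=\nu(u)$ is finite, then $\pi_t(u)$ is wrong in at least half of the ports. The port is drawn independently of $A$. If it is one of the wrong ports and the edge test holds, then $\nu(\bar u)\le t$. Hence
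\begin{equation}\label{eq:spread}
a/2\le\bar g+O(\theta).
\end{equation}

\emph{Expansion.} Fix the line and $U$. For $w\in V$ define
\[
X_w=\bigoplus_{t\in\{0,\ldots,T,\infty\}}\vv_{U\cup\{w\}}\big(\nu(w)<\nu(U)=t\big).
\]
Then $\|X_w\|\le1$ and $\EE\|X_u\|^2\le a$. Let $\bar X_u$ and $\bar X_{\bar u}$ be the same direct sums formed at the site $\bar B$. By Lemma~\ref{lem:agree}(b), they are within mean squared distance $2\theta$ of $X_u$ and $X_{\bar u}$. By Lemma~\ref{lem:agree}(c), $|\EE\langle\bar X_u,\bar X_{\bar u}\rangle-\bar g|\le\theta$. The same argument applies at $B$. Thus
\[
\EE\langle X_u,X_{\bar u}\rangle=\bar g\pm O(\sqrt\theta),\qquad\EE\langle X_u,X_{u'}\rangle=g\pm O(\sqrt\theta).
\]
Apply~\eqref{eq:mixing} for each line and each $U$, and average. This gives
\begin{equation}\label{eq:expand}
\bar g\le g+a/4+O(\sqrt\theta).
\end{equation}

By~\eqref{eq:spread} and~\eqref{eq:expand}, $a\le4g+O(\sqrt\theta)$. Combining this with~\eqref{eq:exch} and~\eqref{eq:cause},
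\[
F\le\frac{24}{r+2}\,F+O\big(\delta_{k-1}+\sqrt\theta\big)=\frac F2+O\big(\delta_{k-1}+\sqrt\theta\big).
\]
The output tests give $\delta_k\le F+\theta$. This proves~\eqref{eq:stage}.
\end{proof}

\subsection{Completing the proof}
Apply Lemma~\ref{lem:compile} to the system for $S$, and let $\vx_\vb$ be the point given by the control bits of $\vb$. By Lemma~\ref{lem:sound}, there is a number $c_K=2^{-O(K)}\le1$ such that $\SDP2_H(\vx_\vb,1)\ge2c_K\epsilon$ for $\vb\in S$, while $\widetilde H(\vx_\vb,1)\le0$ for $\vb\notin S$. So the networks
\[
f=\frac W{51}\,(H-c_K\epsilon)\in\F_W
\]
show that $\SDP2$ $\gamma$-shatters the $3^{KT}$ points, with $\gamma=c_K\epsilon W/51$.

There are $K|E|^K2^{O(T)}$ tests and $2^{O(T)}$ labels per site, where the constants in the exponents are absolute. Also $|E|=O(T^23^T)$. For fixed $K$ and large $T$, the dimension and the width are therefore at most $3^{(K+C')T}$, with $C'$ absolute. Take $K=\lceil C'/\eta\rceil$ and $T=\lfloor\log_3d/(K+C')\rfloor$, and pad the points with zeros. Their number is at least $3^{-K}d^{1/(1+\eta)}$, which exceeds $d^{1-\eta}$ for $d\ge d_0(\eta)$.\qed

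\end{document}
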